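# Approximating Nash Equilibria in Normal-Form Games at the Instance-Optimal Stochastic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stochastic algorithm that approximates a Nash equilibrium of any $n$-player, general-sum game at the best rate that can be certified for that game, up to universal constants, once the budget is large enough. With $D$ actions in total, $T$ noisy payoff queries then yield exploitability $O(\sqrt{D\ln(D/\delta)/T})$ with probability $1-\delta$. The exponential size of the payoff tensor does not enter this rate. This improves the convergence theorems of Gemp, Marris and Piliouras in exponent, constant and confidence, and removes their error floor and isolation assumption. The rate is also attainable with memory polynomial in $D$ and $\log T$.

## 1 Introduction

Nash equilibrium is the standard prediction for a system of self-interested agents. Often the only access to such a system is a simulator that returns one noisy payoff at a time. The tensor behind the simulator is very large: $n$ players with $m$ actions each have $N=nm^n$ payoffs, although a strategy profile has only $D=nm$ coordinates.

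Gemp, Marris and Piliouras (2024) approached this problem through stochastic optimization. They built a loss with an unbiased estimator, one evaluation or *pull* of which costs $2D$ payoff queries, and minimized it with bandit algorithms. Their main theorem says that after $P$ pulls, with probability about $1-1/w$, exploitability is at most
$$
w\Big[\tau\log\prod_k m_k+C_{u,\tau}\Big(\frac{\ln P}{P}\Big)^{1/(D+4)}\Big]. \tag{1}
$$
Here $m_k$ counts the actions of player $k$, $\tau$ is a temperature, and $C_{u,\tau}$ depends on the game $u$ and grows exponentially in $1/\tau$. A second theorem reaches $\tilde O(P^{-1/4})$ above the same floor after a burn-in. Both assume that all quantal response equilibria are polymatrix-isolated.

One can remove the floor and the assumption by estimating every payoff and solving the empirical game. That method stores the tensor, and after $T$ queries its guarantee is about $\sqrt{N/T}$. In comparison, the exploitability of a *given* profile can be measured to accuracy about $\sqrt{D/T}$. We therefore ask:

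**Can every game be solved at the rate at which a solution can be checked?**

**Our results.** The answer is yes, outside a bounded number of windows of budgets. We prove the following.

- **A rate free of the tensor size (Theorem 1).** In every game and for all large $P$, the queries needed for $P$ pulls suffice for exploitability
$$46\sqrt{\lceil\ln(4D/\delta)\rceil/P}$$
with probability $1-\delta$. The number and logarithmic width of the exceptional windows are bounded independently of the payoffs.
- **Optimality in each game (Theorems 1 and 3).** The algorithm attains an explicit game-dependent rate, which can be much faster. For $\delta\le(2D)^{-6}$ and payoffs in $[1/4,3/4]$, no algorithm can certify a better one, up to universal constants.
- **Polynomial memory (Theorem 2).** For large $T$ the same rate holds, up to a superpolynomially small term, with memory $\mathrm{poly}(D,\log T)$ and total time $T\cdot\mathrm{poly}(D,\log T)$.

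Like (1), these guarantees become informative only at budgets above the tensor size. The location of the windows depends on the game, and Proposition 2 shows that this is unavoidable. We make no claim of practical speed.

## 2 Preliminaries

There are $n\ge2$ players. Player $k$ has $m_k\ge2$ actions and utility $u_k:\prod_l[m_l]\to[0,1]$, extended multilinearly to the product of simplices $\mathcal X$. Set $D=\sum_km_k$ and $N=n\prod_km_k$, so that $D\le N\le2^D$. The gradient, the gaps and the exploitability at $x\in\mathcal X$ are
$$
g_{ka}(x)=u_k(a,x_{-k}),\qquad \gamma_{ka}(x)=\max_bg_{kb}(x)-g_{ka}(x),
$$
$$
\epsilon_k(x)=\sum_ax_{ka}\gamma_{ka}(x),\qquad \epsilon(x)=\max_k\epsilon_k(x).
$$

A *query* names a player $k$ and a joint action $\boldsymbol a$. It returns a fresh random variable in $[0,1]$ with mean $u_k(\boldsymbol a)$. Tossing a coin with the returned bias, we may assume that answers are Bernoulli. The estimators of Gemp et al. are assembled from such queries; we use the individual answers. Our upper bounds also cover exact payoffs, although in that case they are of interest only under a memory constraint.

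An algorithm makes at most $T$ adaptive queries and returns a profile $\hat x$ and a number $\hat\epsilon$. It is **$\delta$-honest** if, in every game, $\epsilon(\hat x)\le\hat\epsilon$ with probability at least $1-\delta$. Optimality in a single game needs some such condition, since an algorithm could simply print an equilibrium of that game.

We write $\ell=\lceil\ln(4D/\delta)\rceil$ and call $t=T/\ell$ the *effective budget*. Unless stated otherwise, distance means $d(p,p')=D\|p-p'\|_\infty$. Profiles satisfy $\|x-y\|_1\le d(x,y)$.

## 3 Related Work

Table 1 compares global guarantees for general-sum games. Meng et al. (2025) reduce the variance of the approach of Gemp et al. with a surrogate loss. The empirical-game bound is a standard consequence of Hoeffding's inequality; see Maiti et al. (2023, Lemma 1) for matrices. Rubinstein (2016) shows that $2^{\Omega(n)}$ queries are needed even at constant accuracy, so a rate polynomial in $D$ requires a burn-in.

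| Method | Assumption | Exploitability after $2DP$ queries |
|---|---|---|
| Gemp et al., BLiN | isolation | floor $+\ \tilde O(C_{u,\tau}P^{-1/(D+4)}/\delta)$ |
| Gemp et al., StoSOO | isolation | floor $+\ \tilde O(C'_{u,\tau}P^{-1/4}/\delta)$, large $P$ |
| Empirical game | none | $O(\sqrt{N\ln(N/\delta)/(DP)})$ |
| Theorems 1 and 2 | none | $O(\sqrt{\ln(D/\delta)/P})$, large $P$ |

*Table 1: Guarantees with failure probability about $\delta$. The last two rows hide only universal constants.*

Rates governed by the sum of the action counts are known for two-player zero-sum games (Grigoriadis and Khachiyan, 1995), and for correlated equilibria and potential games (Song et al., 2022). The closest instance-dependent results also concern zero-sum games. Maiti et al. (2023) settle the $2\times2$ case up to logarithms, study two-column matrices, and leave general matrices open. Maiti et al. (2024) treat pure saddle points, and Jiang and Zhang (2026) bound the bias of an equilibrium estimate.

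The general theory of pure exploration (Degenne and Koolen, 2019; Poiani et al., 2025) fixes the accuracy and lets $\delta\to0$. In that limit, estimating the whole tensor is a lower-order cost. At fixed $\delta$ it is the main cost, and it is the one we remove.

We borrow several ideas:

- Correcting a crude model by one accurate gradient is familiar from variance reduction and surrogate likelihoods (Johnson and Zhang, 2013; Jordan et al., 2019).
- Making rare actions slightly suboptimal, and shifting one action's payoffs to prove a lower bound, both appear for $2\times2$ games in Maiti et al. (2023). Gap sums and change of measure come from best-arm identification (Mannor and Tsitsiklis, 2004).
- Semialgebraic control of a vanishing parameter follows Bewley and Kohlberg (1976).
- Shifted rounding, which makes repeated estimates agree, comes from Saks and Zhou (1999); see also Dixon et al. (2023).

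## 4 Nash Equilibrium as Experimental Design

We construct a loss that selects a profile together with a plan for measuring it. Proofs are deferred to the appendix.

### 4.1 The Rate of a Game

At a fixed profile, each player faces a bandit problem. We add up the usual gap complexities of these problems and take the cheapest approximate equilibrium.

**Definition 1.** For $\eta,t>0$, let
$$
H_u(\eta)=\min_{x:\ \epsilon(x)\le\eta}\ \sum_k\sum_{a\ne a_k^\star}\frac1{(\eta+\gamma_{ka}(x))^2},
\qquad
\epsilon_u^\star(t)=\inf\{\eta>0:H_u(\eta)\le t\},
$$
where $a_k^\star$ is any one best response of player $k$ to $x$.

Each omitted term equals $\eta^{-2}$, so the objective is continuous and the minimum exists. Both functions are nonincreasing, and $\epsilon_u^\star(t)\le\sqrt{D/t}$.

For almost every game the rate has a closed form. An equilibrium is *essential* if each of its neighborhoods contains an equilibrium of every sufficiently close real-valued game. In almost every game all equilibria are regular, hence essential (Harsanyi, 1973; van Damme, 1991, Chapter 2).

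**Proposition 1.** *Suppose all equilibria of $u$ are essential. Put*
$$
S_k(x)=\sum_ax_{ka}^{2/3}-\max_ax_{ka}^{2/3},\qquad \kappa_u^2=\min_{x:\ \epsilon(x)=0}\sum_kS_k(x)^3 .
$$
*Then every limit point of $\sqrt t\,\epsilon_u^\star(t)$ as $t\to\infty$ lies in $[\kappa_u/2,\kappa_u]$.*

The same truncated $2/3$-norm governs identity testing (Valiant and Valiant, 2017). No other result below assumes essentiality.

### 4.2 Padded Exploitability as a Loss

Measuring $g_{ka}(x)$ to accuracy $sv_{ka}$ takes about $(sv_{ka})^{-2}$ queries. Plans of total cost about $s^{-2}$ are therefore described by
$$
\mathcal V=\Big\{v\in\big[1,\lceil\sqrt{2D}\rceil\big]^D:\ \sum_{k,a}v_{ka}^{-2}\le1\Big\}.
$$
For $p=(x,v)$ in the compact set $\mathcal P=\mathcal X\times\mathcal V$ and a *scale* $s\ge0$, define
$$
\mathcal L_s(p)=\max_{k,a}\sum_{b\ne a}x_{kb}\big[g_{ka}(x)-g_{kb}(x)+s(v_{ka}+v_{kb})\big],
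\qquad \phi(s)=\min_{\mathcal P}\mathcal L_s. \tag{2}
$$
We write $\mathcal L_s^{\tilde g}$ when another vector field $\tilde g$ replaces $g$.

**Lemma 1.** *The loss is nondecreasing in each product $sv_{ka}$, and*
$$\epsilon(x)=\mathcal L_0(p)\le\mathcal L_s(p)\le\epsilon(x)+2s\|v\|_\infty.$$
*If $0\le\theta\le s$ and $|\tilde g_{ka}(x)-g_{ka}(x)|\le\theta v_{ka}$ for all $k,a$, then*
$$\mathcal L_{s-\theta}(p)\le\mathcal L_s^{\tilde g}(p)\le\mathcal L_{s+\theta}(p).$$

### 4.3 Connection to the Rate of the Game

**Lemma 2.** *For every $s>0$,*
$$\phi(s)\le\min\Big\{2s\sqrt D,\ \ 3\,\epsilon_u^\star\Big(\frac1{16s^2}\Big)\Big\}.$$

### 4.4 Local Estimation

Estimating $\mathcal L_s$ everywhere would require the whole tensor to accuracy about $s$. Near one point, a much cruder tensor is enough, because its error is almost constant there and can be measured.

**Lemma 3 (One Measurement Serves a Neighborhood).** *Let $s>0$, $0<\rho\le1/16$ and $p^0=(x^0,v^0)\in\mathcal P$. Let $\hat u$ be a tensor with gradient $\hat g$, and let $\bar g\in\mathbb R^D$. Assume*
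$$
\|\hat u-u\|_\infty\le s/\rho,\qquad |\bar g_{ka}-g_{ka}(x^0)|\le sv^0_{ka}\quad\text{for all }k,a. \tag{3}
$$
*On $B=\{x\in\mathcal X:d(x,x^0)\le2\rho\}$ define*
$$
\tilde g(x)=\bar g+\hat g(x)-\hat g(x^0),\qquad f(x)=\mathcal L^{\tilde g}_{3s}(x,v^0). \tag{4}
$$
*Then $\epsilon(x)\le f(x)$ on $B$. Moreover, $\min_Bf\le\mathcal L_{8s}(p)$ for every $p\in\mathcal P$ with $d(p,p^0)\le2\rho$.*

## 5 Analysis

To use Lemma 3, we must choose the neighborhood from the crude tensor alone. The loss is non-convex and may have continua of minimizers, so a point that is good at a coarse scale can be far from every point that is good at a fine scale. We show that this happens at few scales. Let
$$A_u(s)=\{p\in\mathcal P:\mathcal L_s(p)\le\phi(4s)\},$$
which is nonempty and compact.

**Definition 2 (Stable Scale).** A scale $s>0$ is *$\rho$-stable* if every point of $A_u(s/\rho)$ is within distance $\rho$ of $A_u(8s)$.

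**Lemma 4 (Few Scales Are Unstable).**

*(a) For $0<\rho\le1/16$ there is a number $K$, depending only on $\rho$ and $m_1,\dots,m_n$, such that in every game the scales that are not $\rho$-stable are covered by at most $K$ intervals $[\rho z,z/8]$ with $z>0$.*

*(b) For each game there is an $M$ such that, for all sufficiently small $\rho$, every $0<s<\rho^M$ is $\rho$-stable.*

This lemma takes the place of the isolation assumption.

## 6 Algorithms

Given $s$ and $\rho$, set $\sigma=s/\rho$ and proceed as follows.

1. **Pilot.** Estimate the tensor by $\hat u$, to entrywise accuracy $\sigma$.
2. **Anchor.** Let $p^0=(x^0,v^0)$ minimize $\mathcal L^{\hat g}_{2\sigma}$ over $\mathcal P$.
3. **Measure.** For each $k,a$, let $\bar g_{ka}$ be the average of $\lceil\ell/(2(sv^0_{ka})^2)\rceil$ queries to $u_k(a,a_{-k})$, drawing $a_{-k}\sim x^0_{-k}$ afresh each time.
4. **Correct.** Return a minimizer $\hat x$ of the function $f$ in (4) over $B$, and $\hat\epsilon=f(\hat x)$.

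### 6.1 High Probability, Global Rates in Every Game

**Theorem 1 (Instance-Optimal Rate).** *Let $\delta\in(0,1)$, $T\ge5N$ and $t=T/\ell$. With $s=t^{-1/2}$ and $\rho=1/(8\sqrt{ND})$, the algorithm makes at most $T$ queries. There is a number $K=K(m_1,\dots,m_n)$, and for each game a union $\mathcal W_u$ of at most $K$ intervals $[t_i,ND\,t_i]$ independent of $T$ and $\delta$, with the following property. With probability at least $1-\delta$, we have $\epsilon(\hat x)\le\hat\epsilon$ and:*

*(a) If $t\notin\mathcal W_u$, and in particular for all large $t$,*
$$
\hat\epsilon\le\min\Big\{3\,\epsilon_u^\star(2^{-14}t),\ \ 64\sqrt{D/t}\Big\}. \tag{5}
$$

*(b) For every $t$, inequality (5) holds with $t/(ND)$ in place of $t$.*

*(c) If every profile $x$ is within $\ell_\infty$-distance $\lambda\epsilon(x)$ of a Nash equilibrium, then $\hat\epsilon\le32\sqrt{D/t}$ whenever $t\ge(192\lambda N)^2D^5$.*

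Substituting $T=2DP$ into (5) gives the bound in the introduction. The error bound in (c) plays the role that local strong convexity plays for Gemp et al., and it makes the burn-in polynomial in $N$ and $\lambda$. The algorithm knows neither $\lambda$ nor $\mathcal W_u$.

### 6.2 The Same Rate in Polynomial Memory

The pilot uses only a small part of the budget. By letting $\rho$ shrink slowly, we can afford to discard it and re-estimate an entry each time it is needed.

**Theorem 2 (Polynomial-Memory Rate).** *There is a universal constant $c$ such that, for $t=T/\ell\ge\max\{\ell,2^{D^c}\}$, the algorithm can be implemented with at most $T$ queries, $\mathrm{poly}(D,\log T)$ bits of memory and $T\cdot\mathrm{poly}(D,\log T)$ time. In every game, with probability at least $1-\delta$,*
$$
\epsilon(\hat x)\le\hat\epsilon\le28\cdot2^{\sqrt{\log_2t}}\sqrt{D/t}.
$$
*If $t$ exceeds a threshold depending only on the game, then on the same event*
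$$
\hat\epsilon\le\min\Big\{3\,\epsilon_u^\star(2^{-16}t),\ \ 128\sqrt{D/t}\Big\}+t^{-(\log_2t)/5}.
$$

### 6.3 Matching Lower Bounds

**Theorem 3 (Lower Bound in Each Game).** *Let $\delta\le(2D)^{-6}$, $\ell_0=\ln(1/\delta)$ and $T\ge3D\ell_0$. Let $u$ be any game with payoffs in $[1/4,3/4]$ and Bernoulli answers. Every $\delta$-honest algorithm with budget $T$ satisfies, with probability at least $3/4$,*
$$\hat\epsilon\ge\epsilon_u^\star(240\,T/\ell_0).$$

In this range $\ell\le2\ell_0$, so Theorems 1(a) and 3 differ only by universal constants. The windows are also necessary.

**Proposition 2.** *Take $\delta,T$ as in Theorem 3, and let $0<h\le1/4$ satisfy $T\le N/(24nh^2)$. For every $\delta$-honest algorithm with budget $T$, there is a game with $\epsilon_u^\star(D/h^2)=0$ in which $\hat\epsilon\ge\sqrt{(D-n)\ell_0/(240T)}$ with probability at least $1/2$.*

Thus no honest algorithm satisfies (5) in all these games when $2^{14}D\ell/h^2\le T\le N/(24nh^2)$. The endpoints of this window have ratio $\Omega(N/(nD\ell))$, and it moves to infinity as $h\to0$.

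## 7 Conclusion

In any fixed normal-form game, the size of the payoff tensor affects when the optimal stochastic rate begins, but it does not enter that rate. The rate is set by the approximate equilibrium that is cheapest to check, and it can be reached without storing the tensor. Our bound on the number of windows is at least exponential in $D$, and we do not know the true order. Also open are the optimal rate in each game for $\delta>(2D)^{-6}$, and whether a practical first-order method can replace the algebraic solver behind Theorem 2.

## Appendix A. The Rate and the Loss

### A.1 Proof of Proposition 1

Since $H_u$ is nonincreasing, it suffices to show that the limit points of $\eta^2H_u(\eta)$ as $\eta\to0$ lie in $[\kappa_u^2/4,\kappa_u^2]$.

*Lower bound.* Let $x$ attain $H_u(\eta)$ and put $\beta_{ka}=\eta+\gamma_{ka}(x)$. Then $\sum_ax_{ka}\beta_{ka}\le2\eta$. By Hölder's inequality,
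$$
S_k(x)\le\sum_{a\ne a_k^\star}(x_{ka}\beta_{ka})^{2/3}\beta_{ka}^{-2/3}\le(2\eta)^{2/3}\Big(\sum_{a\ne a_k^\star}\beta_{ka}^{-2}\Big)^{1/3}.
$$
Hence $\eta^2H_u(\eta)\ge\frac14\sum_kS_k(x)^3$. As $\eta\to0$ these profiles accumulate only at equilibria, and $S_k$ is continuous.

*Upper bound.* Let $x$ attain $\kappa_u^2$, and let $a_k^\star$ be a most likely action under $x_k$. Fix $\theta\in(0,1)$ and $M>0$. Set $c_{ka_k^\star}=0$. For the other actions, set $c_{ka}=x_{ka}^{-1/3}/S_k(x)$ if $x_{ka}>0$, and $c_{ka}=M$ if $x_{ka}=0$. Then $\sum_ax_{ka}c_{ka}\le1$.

Give player $k$ a bonus $\theta\eta c_{ka}$ for playing $a$. By essentiality, the resulting game has an equilibrium $y=y(\eta)$ that tends to $x$ as $\eta\to0$. For small $\eta$, the action $a_k^\star$ is in the support of $y_k$. Therefore
$$g_{ka}(y)+\theta\eta c_{ka}\le g_{ka_k^\star}(y),$$
with equality on that support.

So in $u$ the action $a_k^\star$ is a best response to $y$, and $\gamma_{ka}(y)\ge\theta\eta c_{ka}$. Also $\epsilon_k(y)=\theta\eta\sum_ay_{ka}c_{ka}\le\eta$ for small $\eta$. Consequently
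$$
\eta^2H_u(\eta)\le\theta^{-2}\sum_k\sum_{a\ne a_k^\star}c_{ka}^{-2}\le\theta^{-2}\big(\kappa_u^2+D/M^2\big).
$$
Take the limit superior, then let $\theta\to1$ and $M\to\infty$. ∎

### A.2 Proof of Lemma 1

At $s=0$ the sum in (2) equals $g_{ka}(x)-u_k(x)$, whose maximum is $\epsilon(x)$. The weights $x_{kb}$, $b\neq a$, are nonnegative and sum to at most one. This gives monotonicity and the first display. Replacing $g$ by $\tilde g$ moves each bracket by at most $\theta(v_{ka}+v_{kb})$, which gives the second. ∎

### A.3 Proof of Lemma 2

For the first bound, apply Lemma 1 to a Nash equilibrium with $v\equiv\sqrt D$.

For the second, let $\eta>\epsilon_u^\star(1/(16s^2))$, and let $x$ attain $H_u(\eta)\le1/(16s^2)$. Define
$$
\beta_{ka}=\frac{\eta+\gamma_{ka}(x)}2\quad(a\ne a_k^\star),\qquad \beta_{ka_k^\star}=\min_{a\ne a_k^\star}\beta_{ka}.
$$
Then $\sum_{k,a}\beta_{ka}^{-2}\le8H_u(\eta)\le1/(2s^2)$. Put $v_{ka}=\min\{\beta_{ka}/s,\sqrt{2D}\}$. We have $\sum v_{ka}^{-2}\le\frac12+\frac12$, which also forces $v_{ka}\ge1$. Thus $v\in\mathcal V$.

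Fix $k$ and drop it from the notation. For $a\ne b$, the bracket in (2) is at most $\gamma_b-\gamma_a+\beta_a+\beta_b$. There are three cases.

- If $a=a^\star$, this is at most $\gamma_b+2\beta_b=\eta+2\gamma_b$.
- If $b=a^\star$, it is at most $-\gamma_a+2\beta_a=\eta$.
- Otherwise it equals $\eta+\frac32\gamma_b-\frac12\gamma_a$.

It is always at most the nonnegative number $\eta+2\gamma_b$. Hence $\mathcal L_s(x,v)\le\eta+2\epsilon(x)\le3\eta$. Take the infimum over $\eta$. ∎

### A.4 Proof of Lemma 3

Let $e=\hat g-g$. Each $e_{ka}$ is the multilinear extension of a tensor with entries of absolute value at most $s/\rho$. Changing one player's strategy at a time gives, for $x\in B$,
$$|e_{ka}(x)-e_{ka}(x^0)|\le(s/\rho)\|x-x^0\|_1\le2s.$$
Now
$$\tilde g(x)-g(x)=[\bar g-g(x^0)]+[e(x)-e(x^0)].$$
Since $v^0_{ka}\ge1$, we get $|\tilde g_{ka}(x)-g_{ka}(x)|\le3sv^0_{ka}$. Lemma 1 yields
$$\epsilon(x)\le f(x)\le\mathcal L_{6s}(x,v^0)\qquad(x\in B).$$
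If $p=(x,v)$ is within $2\rho$ of $p^0$, then $x\in B$ and $v^0_{ka}\le v_{ka}+\frac18\le\frac98v_{ka}$. By monotonicity, $\mathcal L_{6s}(x,v^0)\le\mathcal L_{8s}(p)$. ∎

## Appendix B. Convergence Rates

### B.1 Proof of Lemma 4

We use three standard facts (Bochnak et al., 1998, Chapter 2).

- **(S1)** A set defined by a first-order formula in real polynomial inequalities is semialgebraic.
- **(S2)** If $Y\subseteq\mathbb R^q\times\mathbb R$ is semialgebraic, each fiber $\{z:(y,z)\in Y\}$ is a finite union of points and intervals. Their number is bounded independently of $y$.
- **(S3)** A positive semialgebraic function $F$ on an interval $(0,r_0)$ satisfies $F(r)\ge r^M$ for some $M$ and all small $r$.

(a) Cover $\mathcal P$ by finitely many boxes of diameter at most $\rho$, chosen independently of $u$. For each box $C$, let
$$I_{u,C}=\{z>0:A_u(z)\cap C\ne\emptyset\}.$$
Membership is expressed by
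$$z>0\ \wedge\ \exists p\in C\cap\mathcal P\ \ \forall p'\in\mathcal P:\ \mathcal L_z(p)\le\mathcal L_{4z}(p').$$
The loss is a maximum of finitely many polynomials in $(u,z,p)$. By (S1) and (S2), the sets $I_{u,C}$ have at most $K$ boundary points in total, with $K$ independent of $u$.

Suppose $s$ is not $\rho$-stable. Some $p\in A_u(s/\rho)$ is then farther than $\rho$ from $A_u(8s)$. A box $C$ containing $p$ has $s/\rho\in I_{u,C}$ and $8s\notin I_{u,C}$. So $[8s,s/\rho]$ contains a boundary point $z>0$ of $I_{u,C}$, which means $s\in[\rho z,z/8]$.

(b) Fix $u$ and define
$$F(\rho)=\inf\big(\{1\}\cup\{s>0:s\text{ is not }\rho\text{-stable}\}\big).$$
This function is semialgebraic by (S1) and positive by (a). Apply (S3). ∎

### B.2 Proof of Theorem 1

For the pilot, average $\lceil D\ell/(2\sigma^2)\rceil$ queries of each entry. This costs at most $N+T/128$ queries. By Hoeffding's inequality and $N\le2^D$, some entry errs by more than $\sigma$ with probability at most $2Ne^{-D\ell}\le\delta/2$.

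Since $v^0\in\mathcal V$, Step 3 costs at most $D+T/2$ queries. Conditionally on the pilot, some $\bar g_{ka}$ errs by more than $sv^0_{ka}$ with probability at most $2De^{-\ell}\le\delta/2$. The total cost is at most $T$ because $D\le N\le T/5$.

So (3) holds with probability at least $1-\delta$. Assume that it does. Lemma 3 gives $\epsilon(\hat x)\le\hat\epsilon$. Moreover $|\hat g_{ka}-g_{ka}|\le\sigma\le\sigma v_{ka}$ throughout $\mathcal P$, so Lemma 1 gives
$$
\mathcal L_\sigma(p^0)\le\min_{\mathcal P}\mathcal L^{\hat g}_{2\sigma}\le\phi(3\sigma). \tag{6}
$$
In particular $p^0\in A_u(\sigma)$.

(a) Under $t=s^{-2}$, an interval $[\rho z,z/8]$ from Lemma 4(a) becomes $[64/z^2,\,64ND/z^2]$. Let $\mathcal W_u$ be the union of these intervals. If $t\notin\mathcal W_u$, then $s$ is $\rho$-stable, so some $p\in A_u(8s)$ is within $\rho$ of $p^0$. By Lemma 3,
$$\hat\epsilon\le\mathcal L_{8s}(p)\le\phi(32s).$$
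Lemma 2 now gives (5).

(b) Apply Lemma 3 with $p=p^0$. Since $8s\le\sigma$, inequality (6) gives $\hat\epsilon\le\phi(3\sigma)\le\phi(32s\sqrt{ND})$. Apply Lemma 2.

(c) By (6) and Lemmas 1 and 2, $\epsilon(x^0)\le6\sigma\sqrt D$. Some equilibrium $x^*$ therefore has $d(x^*,x^0)\le6\lambda\sigma D^{3/2}$. The hypothesis on $t$ makes this at most $2\rho$. Lemmas 3 and 1 give
$$\hat\epsilon\le\mathcal L_{8s}(x^*,v^0)\le16s\lceil\sqrt{2D}\rceil\le32\sqrt{D/t}.\qquad∎$$

### B.3 Proof of Theorem 2

We use the following result of Renegar (1992, Proposition 4.1), in the form stated by Koiran and Perifel (2009, Theorem 1).

> Consider $r$ integer polynomials in $q$ variables, of degree at most $\nu$, with coefficients of at most $\Lambda$ bits, given in dense representation. They have $(r\nu)^{O(q)}$ satisfiable sign conditions over $\mathbb R^q$, and these can be enumerated in work space $(\log\Lambda)[q\log(r\nu)]^{O(1)}$.

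In particular, a deterministic machine with read-only input decides feasibility of a system of polynomial inequalities in that work space.

Set
$$
j=\lfloor\tfrac12\log_2t\rfloor,\qquad s=2^{-j},\qquad\rho=2^{-\lceil\sqrt j\rceil},\qquad\sigma=s/\rho,\qquad\zeta=2^{-j^2}.
$$
Then $t/4<s^{-2}\le t$. Since $t\ge\ell$, we have $\log T=O(j)$. For $c$ large enough, $\rho\le1/16$, $\sigma\le1$ and $4D^2\zeta\le\min\{\rho,\sigma\}$.

**A pilot that is not stored.** Let $\omega=\sigma/(N+1)$. A *reading* of an entry is an average of fresh queries. It is *accurate* if it is within $\omega/8$ of the entry. Assume for now that all readings are accurate.

The grids $\Gamma_i=i\omega+\sigma\mathbb Z$, for $0\le i\le N$, are pairwise at least $\omega$ apart. Try them in turn, taking one reading of every entry for each. Accept the first grid whose readings are all at least $3\omega/8$ away from it.

Each entry is closer than $\omega/2$ to at most one grid. Some grid is therefore at least $\omega/2$ from all $N$ entries, so a grid is accepted. Every entry is at least $\omega/4$ from the accepted grid. Define $\hat u$ by rounding each true entry down to that grid. Then $\|\hat u-u\|_\infty\le\sigma$, and rounding down any later reading returns the corresponding entry of $\hat u$ exactly. Only the index of the grid is stored.

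**The two minimizations.** After Step 3, compute the $D$ numbers $\bar g-\hat g(x^0)$ in one pass over $\hat u$ and store them. In Steps 2 and 4, the objective is nonnegative and each sublevel set is described by $O(D)$ polynomial inequalities of degree at most $2D$ in at most $2D$ variables. Here the constraint $\sum v_{ka}^{-2}\le1$ is multiplied by $\prod v_{ka}^2$.

By binary search with feasibility tests, find $z$, the minimum rounded up to a multiple of $\zeta$. By binary search on each coordinate in turn, find a cell of the $\zeta$-grid, within the coordinate ranges, that meets the $z$-sublevel set. For $v$, take the upper corner of the cell. For each $x_k$, take the lower corner in the first $m_k-1$ coordinates and give the remaining mass to the last. The result is a dyadic point of $\mathcal P$ in Step 2, or of $\mathcal X$ in Step 4, within distance $D^2\zeta$ of the $z$-sublevel set.

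Use these points as $p^0$ and $\hat x$. Return $\hat\epsilon=z+2D^2\zeta$, with $z$ from Step 4.

**Resources.** There are $\mathrm{poly}(D,j)$ feasibility tests. After clearing denominators, their coefficients have $\mathrm{poly}(D,j)$ bits. Each test has input length $j^{\mathrm{poly}(D)}$ and uses work space $\mathrm{poly}(D)\log j$. A halting deterministic machine never repeats a configuration, so each test takes $j^{\mathrm{poly}(D)}$ steps.

The input is never written down. Each coefficient is determined by stored numbers and at most two entries of $\hat u$, so we compute each input bit on demand from fresh readings. Hence a known integer $R=j^{\mathrm{poly}(D)}$ bounds both the number of simulated steps and the total number of readings.

Let each reading average $32\omega^{-2}\ell R$ queries. By Hoeffding's inequality, applied conditionally on the past, some reading is inaccurate with probability at most $2Re^{-\ell R}\le\delta/2$. The readings cost at most
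$$
32(N+1)^2R^2\rho^2\,T\le j^{\mathrm{poly}(D)}\,4^{-\sqrt j}\,T.
$$
This is at most $T/4$ once $j$ exceeds a suitable polynomial in $D$, which fixes $c$. Step 3 costs at most $T/2+D\le3T/4$ and fails with probability at most $\delta/2$.

Every query and every simulated step takes $\mathrm{poly}(D,\log T)$ time and space. If inaccurate readings would cause an invalid intermediate result or a breach of a resource bound, stop and return any profile with $\hat\epsilon=1$. The resource bounds then hold always, and the analysis below applies with probability at least $1-\delta$.

**Accuracy.** Exploitability is $2$-Lipschitz for $\|\cdot\|_1$. Lemma 3 therefore gives $\epsilon(\hat x)\le\hat\epsilon$, and
$$
\hat\epsilon\le\mathcal L_{8s}(p)+3D^2\zeta\qquad\text{for all }p\in\mathcal P\text{ with }d(p,p^0)\le2\rho. \tag{7}
$$
Write $\lceil\cdot\rceil_\zeta$ for rounding up to a multiple of $\zeta$. As in (6), there is a point $p'\in\mathcal P$ within $D^2\zeta\le\rho$ of $p^0$ such that
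$$\mathcal L_\sigma(p')\le\lceil\phi(3\sigma)\rceil_\zeta.$$
Taking $p=p'$ in (7) gives $\hat\epsilon\le6\sigma\sqrt D+4D^2\zeta\le7\sigma\sqrt D$. Since $\sigma\le4\cdot2^{\sqrt{\log_2t}}/\sqrt t$, this proves the first bound.

Now fix the game. We claim that $\lceil\phi(3\sigma)\rceil_\zeta\le\phi(4\sigma)$ for large $j$. The function $\phi(4r)-\phi(3r)$ is nonnegative and semialgebraic. By (S2), for small $r>0$ it is either identically zero or positive.

- In the first case, $\phi(r)=\phi((3/4)^ir)\to0$ as $i\to\infty$. So $\phi$ vanishes near zero and the claim holds.
- In the second case, (S3) gives $\phi(4\sigma)-\phi(3\sigma)\ge\sigma^{M'}\ge\zeta$ for some $M'$ and all large $j$. The claim holds again.

Thus $p'\in A_u(\sigma)$ for large $j$. For large $j$ we also have $s<\rho^M$, with $M$ from Lemma 4(b). Some $p\in A_u(8s)$ is then within $\rho$ of $p'$, hence within $2\rho$ of $p^0$. By (7),
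$$\hat\epsilon\le\phi(32s)+3D^2\zeta.$$
The second bound follows from Lemma 2, from $s^{-2}>t/4$, and from $3D^2\zeta\le t^{-(\log_2t)/5}$ for large $t$. ∎

## Appendix C. Lower Bounds

### C.1 Proof of Theorem 3

Let $T_{ka}$ count the queries of player $k$'s payoff in which $k$ plays $a$, so that $\sum T_{ka}\le T$. For $i\in[D]$, put
$$h_i=\sqrt{D\ell_0/(30\,iT)}\le1/8.$$
Let $u^{kai}$ be the game obtained by adding $h_i$ to all payoffs $u_k(a,\cdot)$. Let $E_{kai}$ be the event that $T_{ka}\le iT/D$ and the exploitability of $\hat x$ in $u^{kai}$ exceeds $\hat\epsilon$.

Fix $k,a,i$ and write $u'=u^{kai}$. Honesty gives $\Pr_{u'}(E_{kai})\le\delta$. Let $Z$ be the likelihood ratio of the transcript under $u$ against $u'$. A query to an unmodified entry leaves $Z$ unchanged. Under $u'$, a query to a modified entry, whose mean $\mu$ lies in $[1/4,7/8]$, multiplies $Z^2$ by a factor with conditional mean
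$$1+\frac{h_i^2}{\mu(1-\mu)}\le e^{10h_i^2}.$$
Hence $\mathbb E_{u'}[Z^2e^{-10h_i^2T_{ka}}]\le1$. On $E_{kai}$ we have $10h_i^2T_{ka}\le\ell_0/3$. By Cauchy–Schwarz,
$$
\Pr\nolimits_u(E_{kai})=\mathbb E_{u'}[Z\mathbf 1_{E_{kai}}]\le\sqrt{\delta\,e^{\ell_0/3}}=\delta^{1/3}.
$$
There are $D^2$ such events. With probability at least $1-D^2\delta^{1/3}\ge3/4$ under $u$, none occurs. Assume this.

Let $i_{ka}=\max\{1,\lceil DT_{ka}/T\rceil\}\in[D]$ and $\beta_{ka}=h_{i_{ka}}$. Then $\sum i_{ka}\le2D$, so $\sum\beta_{ka}^{-2}\le60T/\ell_0$. In the game $u^{k,a,i_{ka}}$, player $k$ gains at most $\hat\epsilon$ by deviating to $a$. In terms of $u$, this says
$$
\epsilon_k(\hat x)-\gamma_{ka}(\hat x)+(1-\hat x_{ka})\beta_{ka}\le\hat\epsilon\qquad\text{for all }k,a. \tag{8}
$$

Taking $a$ to be a best response shows that $\epsilon(\hat x)\le\hat\epsilon$. Let $\eta>\hat\epsilon$. For every action other than one most likely action of player $k$, we have $\hat x_{ka}\le1/2$. For those actions (8) gives
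$$(\eta+\gamma_{ka}(\hat x))^{-2}\le4\beta_{ka}^{-2}.$$
Definition 1 omits the largest term of each player, so its sum is no larger than the sum that omits the most likely action. Therefore $H_u(\eta)\le240T/\ell_0$ for every $\eta>\hat\epsilon$. This means $\epsilon_u^\star(240T/\ell_0)\le\hat\epsilon$. ∎

### C.2 Proof of Proposition 2

Let $u^0\equiv1/2$. Then $H_{u^0}(\eta)=(D-n)/\eta^2$. By Theorem 3, the stated bound on $\hat\epsilon$ holds in $u^0$ with probability at least $3/4$.

There are $N/n$ joint actions, so under $u^0$ one of them, $\boldsymbol a^*$, receives at most $nT/N$ queries in expectation. Obtain $u$ by raising every player's payoff at $\boldsymbol a^*$ by $h$. Then $\boldsymbol a^*$ is an equilibrium at which every other action has gap $h$. Hence $H_u(\eta)\le D/h^2$ for all $\eta$, and $\epsilon_u^\star(D/h^2)=0$.

The relative entropy of the transcript under $u^0$ with respect to that under $u$ is at most
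$$
\frac{nT}N\cdot\frac12\ln\frac1{1-4h^2}\le\frac{3nTh^2}N\le\frac18.
$$
By Pinsker's inequality, the two laws are within total variation distance $1/4$. The bound on $\hat\epsilon$ therefore holds in $u$ with probability at least $1/2$. ∎
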